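# A RANDOMIZED PROCEDURE WITH LINEAR STORAGE AND ACCELERATED CONVERGENCE FOR THE MINIMUM OF A QUADRATIC FORM ON A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Gilbert [10] showed how to approach the point $z^*$ of least norm in a compact convex set $K\subset E^n$ which is known only through a contact function, that is, a solver for linear programs on $K$. His procedure stores a few vectors and reduces $|z|^2-|z^*|^2$ to $\epsilon$ with $O(\mu^2/\epsilon)$ linear programs, where $\mu$ bounds the diameter of $K$. His examples show that it can be this slow even in the plane, and he raised the question of accelerating it.

This paper gives a randomized procedure which also stores a fixed number of vectors and which needs

$$\tilde O\big(\sqrt{n\mu^2/\epsilon}+n\big)$$

linear programs (Theorem 2). Here $\tilde O$ hides logarithmic factors. A point of $K$ and the bound $\mu$ must be given, but nothing is assumed about the shape of $K$ or the position of $z^*$. Apart from logarithms, the error after $k\geqq n$ linear programs falls from $\mu^2/k$ to $n\mu^2/k^2$. No procedure improves on the order $\mu^2/k$ before $k$ is of order $n$.

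The method also bears on the problem of Woodworth and Srebro [22], who asked how many subgradients are needed for convex minimization with limited memory. The subgradient method minimizes a 1-Lipschitz convex function on the unit ball to accuracy $\epsilon$ with $O(\epsilon^{-2})$ evaluations and $\tilde O(n)$ bits. Theorem 3 shows that, with exact values and subgradients, a randomized procedure needs only $\tilde O(\sqrt n/\epsilon+n)$ evaluations and still $\tilde O(n)$ bits. Thus the subgradient method is not optimal for nearly linear memory once $\epsilon$ is polynomially smaller than $n^{-1/2}$. For $\epsilon\geqq n^{-1/2}$ it is optimal regardless of memory [18].

Earlier improvements of Gilbert's rate use either special geometry or more storage. Faster rates hold on strongly convex sets [9], [21] and, with constants depending on the set, on polytopes [12]. Cutting plane methods converge linearly on every set but store at least of order $n^2$ numbers [17]. Randomized smoothing reduces the number of parallel rounds, but not the total of $O(1/\epsilon)$ linear programs [7].

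For Lipschitz functions, limited memory is known to increase the number of evaluations [3], [6], [15]. As far as the author knows, the only previous improvement on $\epsilon^{-2}$ with $\tilde O(n)$ bits is that of [4], which uses $(C\log(1/\epsilon))^n$ evaluations. Blanchard [2] proved that for feasibility problems with a general separation oracle, nearly linear memory forces an exponent arbitrarily close to two over a wide range of accuracies. Theorem 3 shows that this does not extend to minimization.

The procedure simulates a particle bouncing under gravity on the graph of a convex function. Several ingredients are borrowed. The collision rate is that of the bouncy particle sampler [5], [19], whose accelerated approach to equilibrium is studied in [14]. The redrawing of the normal velocity is as in [16]. A temperature of order $\epsilon/n$ is familiar from annealing [11]. Frictionless motion with restarts is a known means of acceleration for smooth functions (see [8]), and the averaging argument below is the classical virial theorem. The contribution is a proof that, for a nonsmooth function and far from equilibrium, this motion gains almost no energy, has few collisions, and can be followed on a lattice.

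In §2 the basic problem is put in dual form. The procedure is described in §3 and analyzed in §§4 and 5. Lipschitz functions are treated in §6, more general objectives on $K$ in §7, and optimal control in §8.

**2. Preliminaries, the basic problem.** The Euclidean inner product and norm are written $y\cdot z$ and $|z|$, and $a_\pm=\max\{\pm a,0\}$. Probability and expectation are $\mathbf P$ and $\mathbf E$. The letter $C$ denotes absolute constants. A *contact function* of $K$ is a fixed function $s(\cdot)$ such that $s(y)$ maximizes $z\cdot y$ over $z\in K$.

BP. *Given a contact function of a compact convex set $K\subset E^n$, a point $z_0\in K$, and a bound $\mu>0$ on the diameter of $K$, approximate the point $z^*\in K$ of least norm.*

For $z\in K$ the optimality of $z^*$ gives $z^*\cdot(z-z^*)\geqq0$. Hence

$$\Gamma(z):=|z|^2-|z^*|^2=|z-z^*|^2+2z^*\cdot(z-z^*)\geqq|z-z^*|^2. \tag{2.1}$$

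It is convenient to work with a dual function; compare [1] and [10, §6]. Let $B$ be the closed ball with center $z_0$ and radius $2\mu$, and define

$$f(x)=\max_{p\in B,\ s\in K}\big[(p-s)\cdot x-\tfrac12|p|^2\big]. \tag{2.2}$$

The maximum is attained at $s=s(-x)$ and at the point $p=p(x)$ of $B$ nearest to $x$. So one contact evaluation yields both $f(x)$ and a subgradient

$$g(x)=p(x)-s(-x),\qquad |g(x)|\leqq3\mu .$$

One has $f(z^*)=-\frac12|z^*|^2$. Taking $s=z^*$ and $p=z^*+\rho(x-z^*)/|x-z^*|$ in (2.2) gives

$$f(x)-f(z^*)\geqq\rho|x-z^*|-\tfrac12\rho^2,\qquad 0\leqq\rho\leqq\mu. \tag{2.3}$$

In particular $x^*=z^*$ minimizes $f$.

For any convex $f$ with a minimizer $x^*$ and a subgradient selection $g$, put

$$D(x)=g(x)\cdot(x-x^*)-f(x)+f(x^*)\geqq0 .$$

For the function (2.2), substitution gives

$$D(x)=\tfrac12|p(x)-z^*|^2+z^*\cdot\big(s(-x)-z^*\big). \tag{2.4}$$

**3. The iterative procedure for the basic problem.** The procedure consists of stages, each of which reduces the error in $f$ by a fixed factor. A stage is defined for any convex function $f$ on $E^n$ with a fixed subgradient selection $g$ satisfying $|g|\leqq1$. An *evaluation* returns $f(x)$ and $g(x)$.

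The data of a stage are a point $x_0$, a number $0<\Delta\leqq1$, and positive integers $T$ and $S$ with

$$S\geqq\max\{S_0,\ n+1,\ T,\ 1/\Delta\}.$$

Here $S_0$ is a sufficiently large absolute constant. Put

$$d=n+1,\quad \theta=S^{-20},\quad J=T/\theta,\quad \Lambda=100\,d\log S,\quad \tau=\Delta/(20\Lambda). \tag{3.1}$$

The numbers $T$, $\theta$ and $\tau$ are a duration, a time step and a temperature. Note that $S^{-3}\leqq\tau\leqq1$.

The particle has position $q=(x,h)\in E^d$ and velocity $v$ in the lattice $\theta Z^d$. Let $e=(0,1)$ be the upward unit vector. The graph of $f$ acts as a soft wall with potential $W$ and subgradient $w$:

$$W(q)=2\big(f(x)-h\big)_+,\qquad w(q)=\begin{cases}2(g(x),-1)&\text{if } f(x)>h,\\ 0&\text{otherwise.}\end{cases}$$

Thus $|w|\leqq3$. Start with $v_0=0$ and $q_0=(x_0,h_0)$, where $h_0$ is $f(x_0)$ rounded up to a multiple of $\theta^2$. For $j=1,\cdots,J$ proceed as follows.

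(a) Set $q_j=q_{j-1}+\theta v_{j-1}$ and $\tilde v_j=v_{j-1}-\theta e$.

(b) Declare a *collision* with probability $1-\exp\big(-\theta\,(w(q_j)\cdot\tilde v_j)_+/\tau\big)$. If there is none, set $v_j=\tilde v_j$.

(c) In a collision let $\nu=w(q_j)/|w(q_j)|$ and $u_j=\nu\cdot\tilde v_j>0$. Add to $\tilde v_j$ a uniform random vector from $[-\theta/2,\theta/2]^d$. Replace the $\nu$-component of the result by $-u_j'$, where $u_j'$ is drawn independently with density $(u/\tau)e^{-u^2/2\tau}$ on $u>0$. Round to the nearest point of $\theta Z^d$ to obtain $v_j$.

With $g_j=g(x_j)$, these rules give

$$v_j-v_{j-1}=-\theta e-c_j(g_j,-1)+r_j . \tag{3.2}$$

In a collision, $c_j=(u_j+u_j')/|(g_j,-1)|>0$ and $|r_j|\leqq\theta\sqrt d$. At other steps $c_j=0$ and $r_j=0$. The output $\bar x$ of the stage and the collision weights $\lambda_j$ are defined by

$$\omega_j=\frac{2(J-j)}{J(J-1)},\qquad \bar x=\sum_{j=1}^{J}\omega_jx_j,\qquad \lambda_j=\omega_jc_j/\theta. \tag{3.3}$$

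The $\omega_j$ sum to one. Although $J$ is very large, the steps need not be carried out one at a time. In §4 it is shown how to pass directly from each collision to the next.

THEOREM 1. *Suppose $f$ has a minimizer $x^*$ with $f(x_0)-f(x^*)\leqq\Delta$ and $|x_0-x^*|\leqq T\sqrt\Delta/8$. Then there is an event $\mathcal G$ of probability at least $1-S^{-5}$ on which:*

(i) $f(\bar x)-f(x^*)\leqq0.74\,\Delta$,

(ii) $\sum_j\lambda_jD(x_j)\leqq2.22\,\Delta$,

(iii) *both $|\sum_j\lambda_jg_j|$ and $|\sum_j\lambda_j-1|$ are at most $7\sqrt\Delta/T$,*

(iv) *$|v_j|\leqq2$ for all $j$.*

*The stage can be simulated exactly with $O(n)$ stored numbers and $O(n)$ operations per evaluation, in such a way that the number $M$ of evaluations satisfies*

$$\mathbf E\,[M\,1_{\mathcal G}]\leqq C\log S\,\Big(T\sqrt{n\log S/\Delta}+n\log S\Big). \tag{3.4}$$

Operations here include elementary functions and random draws.

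For BP, scale $E^n$ so that $\mu=1/3$, and let $\epsilon$ be the required accuracy in these units. Use the function (2.2) and $T=32$. Run stages with $\Delta=1,\ 3/4,\ (3/4)^2,\cdots$, ending with the first for which $14\Delta\leqq\epsilon$. Take for $S$ the least integer admissible in all these stages. The first stage starts at $z_0$, and each later one at the output of its predecessor. From the last stage return

$$y=\bar x,\qquad z=\sum_j\lambda_j\,s(-x_j)\Big/\sum_j\lambda_j . \tag{3.5}$$

The sums run over collisions and are accumulated as these occur. The procedure reports failure if the denominator vanishes or if the budget (3.6) is exhausted.

THEOREM 2. *Let $0<\epsilon\leqq\mu^2$ and $\ell=\log(2+n+\mu^2/\epsilon)$. For every instance of BP the procedure makes at most*

$$C\Big(\sqrt{n\mu^2/\epsilon}\ \ell^{3/2}+n\,\ell^3\Big) \tag{3.6}$$

*contact evaluations. It stores $O(n)$ real numbers and uses $O(n)$ operations per evaluation. With probability at least $9/10$ it returns a point $z\in K$ and a vector $y$ such that*

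$$|z-z^*|^2\leqq|z|^2-|z^*|^2\leqq|z|^2+2f(y)\leqq\epsilon. \tag{3.7}$$

The first two inequalities in (3.7) hold for every $z\in K$ and every $y$, and the last can be tested with one evaluation. Repetition therefore gives a certified answer at an expected cost of order (3.6).

**4. Proof of Theorem 1.** Subtract a constant from $f$ and $h$ so that $f(x^*)=0$. The energy of the particle is

$$H(q,v)=h+W(q)+\tfrac12|v|^2=f(x)+|h-f(x)|+\tfrac12|v|^2 .$$

Write $H_j=H(q_j,v_j)$ and $\Delta_1=17\Delta/16$. Since $H_0=h_0\leqq\Delta+\theta^2$, it follows that $\Delta_1\geqq H_0+\tau\Lambda$. Let $\sigma$ be the first $j$ with $H_j>\Delta_1$, and put $\sigma=\infty$ if there is none. Because $H\geqq|h|+\frac12|v|^2$,

$$|h_j|\leqq\Delta_1,\qquad |v_j|,\ |\tilde v_{j+1}|\leqq\tfrac32\sqrt\Delta,\qquad j<\sigma. \tag{4.1}$$

The first lemma is the central one. A single collision may add energy of order $\tau$, and there may be far more than $\Lambda$ collisions. Nevertheless the total gain stays of order $\tau\Lambda$. The reason is that the motion almost preserves the measure $e^{-H/\tau}$, while the number of available states is much smaller than $e^{\Lambda}$.

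LEMMA 1. $\mathbf P(\sigma\leqq J)\leqq S^{-20}$.

*Proof.* Put $\zeta=15\theta\sqrt d/\tau$, so that $\zeta\leqq S^{-16}$. It will be shown by induction on $j$ that, for every $q$ and every lattice velocity with $|v|\leqq4$,

$$\mathbf P(\sigma\geqq j,\ q_j=q,\ v_j=v)\leqq\exp\Big(\frac{H_0-H(q,v)}{\tau}+\frac{131\,j\,\zeta^2}{\sqrt\tau}\Big). \tag{4.2}$$

This is clear for $j=0$. For the inductive step fix the new position $q$, and write

$$w=w(q),\qquad a(v)=\theta\,w\cdot v/\tau,\qquad \phi(v)=e^{-|v|^2/2\tau}.$$

Rule (a) is one-to-one, and it increases $h+\frac12|v|^2$ by exactly $\theta^2/2$. By convexity, and because $w\cdot e\leqq0$, it increases $W$ by at most $\theta w\cdot v_{j-1}\leqq\theta w\cdot\tilde v_j$. The inductive hypothesis therefore gives

$$\mathbf P(\sigma\geqq j,\ q_j=q,\ \tilde v_j=v)\leqq A\,\phi(v)\,e^{a(v)}, \tag{4.3}$$

$$A=\exp\Big(\frac{H_0-h-W(q)}\tau+\frac{131(j-1)\zeta^2}{\sqrt\tau}+\zeta^2\Big).$$

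By (4.1) the left side vanishes unless $|v|\leqq2$. It suffices to show that after rules (b) and (c) the mass at any $|v|\leqq4$ is at most $A\phi(v)(1+130\zeta^2/\sqrt\tau)$. This is immediate if $w=0$. So let $w\neq0$, and suppress the factor $A$.

If $|v|,|p|\leqq5$ and $|v-p|\leqq\theta\sqrt d$, then

$$|a(v)|\leqq\zeta,\qquad |a(v)-a(p)|\leqq\zeta^2,\qquad \phi(v)\leqq(1+\zeta)\phi(p). \tag{4.4}$$

The collision probability is $1-e^{-a_+(v)}$. Hence the mass which stays at $v$ without colliding is at most

$$\phi(v)e^{-a_-(v)}\leqq\phi(v)\big(1-a_-(v)+\zeta^2\big). \tag{4.5}$$

The mass which collides is at most $\phi(v)(e^{a_+(v)}-1)\leqq\phi(v)(a_+(v)+\zeta^2)$. Once the uniform vector has been added, this mass has a density in $p\in E^d$. By (4.4) the density is at most

$$\theta^{-d}\phi(p)\big(a_+(p)+5\zeta^2\big).$$

Integrate over the $\nu$-component. The component $p_\perp$ orthogonal to $\nu$ then has density at most

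$$\theta^{-d}\phi(p_\perp)\big(\theta|w|+5\zeta^2\sqrt{2\pi\tau}\big).$$

Now attach the new component $-u'$, that is, multiply by $(u'/\tau)e^{-u'^2/2\tau}$. At $p'=p_\perp-u'\nu$ one has $\theta|w|u'/\tau=a_-(p')$. So for $|p'|\leqq5$ the resulting density is at most

$$\theta^{-d}\phi(p')\big(a_-(p')+63\zeta^2/\sqrt\tau\big).$$

Integrate this over the lattice cell of $v$ and use (4.4) again. The mass arriving at $v$ through collisions is at most

$$\phi(v)\big(a_-(v)+129\zeta^2/\sqrt\tau\big). \tag{4.6}$$

The terms $a_-(v)$ in (4.5) and (4.6) cancel, and (4.2) follows.

Now $131J\zeta^2/\sqrt\tau\leqq1$. So for a state with $H>\Delta_1$ the right side of (4.2) is at most $3e^{-\Lambda}$. The position $q_\sigma$ lies in $q_0+\theta^2Z^d$ and within $2T$ of $q_0$. Also $|v_\sigma|\leqq4$ unless $u_\sigma'>2$, and a draw of $u'$ exceeds $2$ with probability $e^{-2/\tau}\leqq e^{-\Lambda}$. The number of states to be considered is at most

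$$(4T/\theta^2+1)^d(8/\theta+1)^d\leqq S^{62d}.$$

Thus $\mathbf P(\sigma\leqq J)\leqq J(1+3S^{62d})S^{-100d}\leqq S^{-20}$. ∎

Slow collisions are infrequent by rule (b), and fast ones remove energy. This limits the number of collisions.

LEMMA 2. *The number $N$ of collisions in steps $1,\cdots,\sigma'$, where $\sigma'=\min\{\sigma,J\}$, satisfies*

$$\mathbf EN\leqq10\,T/\sqrt\tau+8\Delta/\tau .$$

*Proof.* Let $X_j=\tau+\frac12(u_j'^2-u_j^2)$ if step $j$ is a collision, and $X_j=0$ otherwise. Given the past, a collision with normal speed $u$ has probability at most $3\theta u/\tau$. Also $\mathbf Eu'^2=2\tau$. So the conditional mean of $X_j$ is at most

$$\max_{u\geqq0}\ \frac{3\theta u}{\tau}\Big(2\tau-\frac{u^2}2\Big)\leqq5\theta\sqrt\tau .$$

The event $j\leqq\sigma'$ is determined by the past, and therefore

$$\mathbf E\sum_{j\leqq\sigma'}X_j\leqq5T\sqrt\tau . \tag{4.7}$$

For a lower bound on the same sum consider $Y_j=h_j+\frac12|v_j|^2$. For $j<\sigma'$, rule (a) increases $Y$ by $\theta^2/2$. A collision changes it by $\frac12(u_j'^2-u_j^2)$, with a rounding error of at most $3\theta\sqrt d\leqq\tau/2$. By (4.1), $Y_{\sigma'-1}-Y_0\geqq-2\Delta_1$, and a collision at step $\sigma'$ has $\frac12u^2\leqq\frac98\Delta$. Consequently

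$$\sum_{j\leqq\sigma'}X_j\geqq\tfrac12\tau N-2\Delta_1-\tfrac12J\theta^2-\tfrac98\Delta\geqq\tfrac12\tau N-4\Delta .$$

Together with (4.7) this proves the lemma. ∎

Call the motion between two collisions a *flight*. Convexity allows a flight to be simulated cheaply by thinning [13].

LEMMA 3. *From any state, the next collision or the end of the stage can be reached, with exactly the prescribed distribution, using at most $C\log J$ evaluations in expectation.*

*Proof.* Number the steps of the flight $i=1,2,\cdots$. If no collision intervenes, a flight from $(q,v)$ has

$$q_i=q+i\theta v-\tfrac12i(i-1)\theta^2e,\qquad \tilde v_i=v-i\theta e .$$

So the collision probability $\pi_i$ at any given step is obtained from one evaluation.

The sequence $\pi_i$ is nondecreasing. Indeed, $x_i$ moves uniformly on a line, so $b_i=(g(x_i),-1)\cdot\tilde v_i$ is nondecreasing. If $\pi_i>0$, then $b_i>0$ and

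$$f(x_{i+1})-h_{i+1}\geqq f(x_i)-h_i+\theta b_i>0,$$

whence $\pi_{i+1}\geqq\pi_i$.

Start with $i=0$ and with $m$ the least power of two not below $J$. Evaluate $\pi_{i+m}$. If it exceeds $1/m$, halve $m$ and repeat. Otherwise mark each index of the block $(i,i+m]$ independently with probability $1/m$, generating the marks in order by geometric gaps. Accept a marked index $l$ with probability $m\pi_l$. The first accepted index is the collision. If the block contains none, replace $i$ by $i+m$ and repeat. Stop on passing the end of the stage. Each index $l$ succeeds independently with probability $\pi_l$, as required.

A block costs at most two evaluations in expectation. At the initial size one block suffices. If size $m$ is reached by halving at position $i$, then $\pi_{i+2m}>1/(2m)$. From the third on, each block of that size therefore contains a collision with probability at least $1-e^{-1/2}$. Thus each of the $O(\log J)$ sizes has bounded expected cost. ∎

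Define $\mathcal G=\{\sigma>J,\ N\leqq S^{10}\}$. Lemma 2 gives $\mathbf EN\leqq S^4$, so $\mathbf P(\mathcal G)\geqq1-S^{-5}$. Part (iv) follows from (4.1).

On $\mathcal G$ every flight begins before $\sigma$. There are at most $N+1$ flights which begin before $\sigma$, and whether a flight is one of them is determined when it begins. Lemmas 2 and 3 and (3.1) therefore give (3.4). The contribution of a flight to $\bar x$ has a closed form, so the claims about storage and operations hold as well.

It remains to prove (i)–(iii) on $\mathcal G$. Let $q^*=(x^*,0)$ and $V_j=\frac12|q_j-q^*|^2$. By rule (a),

$$V_{j+1}-2V_j+V_{j-1}=\theta(q_j-q^*)\cdot(v_j-v_{j-1})+\tfrac12\theta^2\big(|v_j|^2+|v_{j-1}|^2\big).$$

Multiply by $J-j$ and sum over $1\leqq j<J$. Since $v_0=0$, the left side sums to $V_J-V_0\geqq-V_0$, and $\sum(J-j)|v_{j-1}|^2\leqq\sum(J-j)|v_j|^2$. At a collision $f(x_j)>h_j$, so

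$$(g_j,-1)\cdot(q_j-q^*)\geqq D(x_j).$$

Insert (3.2) and divide by $\frac12J(J-1)\theta^2\geqq T^2/4$. The result is

$$\sum\omega_j\big(h_j-|v_j|^2\big)+\sum\lambda_jD(x_j)\leqq\frac{4V_0}{T^2}+\sum\frac{\omega_j}\theta\,|q_j-q^*|\,|r_j| . \tag{4.8}$$

Let $R=T\sqrt\Delta/8$. Then $0\leqq h_0\leqq R+\theta^2$, so $4V_0/T^2\leqq\frac3{32}\Delta+4\theta^4$. Since $\omega_j/\theta\leqq2/T$ and $|q_j-q^*|\leqq3T$, the last sum in (4.8) is at most $6N\theta\sqrt d\leqq S^{-9}$. Finally, $H_j\leqq\Delta_1$ gives

$$h_j-|v_j|^2\geqq3h_j+4\big(f(x_j)-h_j\big)_+-2\Delta_1\geqq3f(x_j)-2\Delta_1 .$$

By the convexity of $f$, (4.8) now yields

$$3f(\bar x)+\sum\lambda_jD(x_j)\leqq\big(\tfrac{17}8+\tfrac3{32}\big)\Delta+4\theta^4+S^{-9}\leqq2.22\,\Delta .$$

Both terms on the left are nonnegative, which proves (i) and (ii).

For (iii), write $q_J-q_0=\theta\sum(J-j)(v_j-v_{j-1})$ and note that $|q_J-q_0|\leqq\frac32T\sqrt\Delta$. The same division and (3.2) give

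$$\Big|e+\sum\lambda_j(g_j,-1)\Big|\leqq\frac{6\sqrt\Delta}T+\frac{2N\theta\sqrt d}T\leqq\frac{7\sqrt\Delta}T .$$

The two components of this vector are the quantities in (iii). This completes the proof of Theorem 1.

**5. Nature of convergence.** Theorem 2 is proved first, and then compared with what is possible.

*Proof of Theorem* 2. With $\mu=1/3$ the function (2.2) has $|g|\leqq1$, and $f(z_0)-f(z^*)\leqq1$. If $f(x)-f(z^*)\leqq\Delta\leqq1$, then (2.3) with $\rho=\sqrt\Delta/3$ gives $|x-z^*|\leqq4\sqrt\Delta=T\sqrt\Delta/8$. So the hypotheses of Theorem 1 hold in each stage, provided that $\mathcal G$ has occurred in all earlier ones.

There are $O(\log S)$ stages, and $\log S=O(\ell)$. All the events $\mathcal G$ thus occur with probability at least $19/20$. The sum of the bounds (3.4) has the form (3.6), because their first terms form a geometric series. Take the budget to be twenty times this sum. By Markov's inequality, with probability at least $9/10$ all the events occur and the budget is not exhausted.

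In that case consider the last stage. By (iii), $\Omega=\sum\lambda_j\geqq3/4$. Thus $z$ is defined, and it lies in $K$ as a convex combination of contact points. Let $\bar p=\Omega^{-1}\sum\lambda_jp(x_j)$. Parts (ii) and (iii), with (2.4) and convexity, give

$$\tfrac12|\bar p-z^*|^2+z^*\cdot(z-z^*)\leqq3\Delta,\qquad |\bar p-z|\leqq\tfrac13\sqrt\Delta. \tag{5.1}$$

By (2.1),

$$\Gamma(z)\leqq2|z-\bar p|^2+2|\bar p-z^*|^2+2z^*\cdot(z-z^*)\leqq\big(\tfrac29+12\big)\Delta .$$

Hence $|z|^2+2f(y)=\Gamma(z)+2\big(f(y)-f(z^*)\big)\leqq14\Delta\leqq\epsilon$. ∎

In terms of a budget of $k\geqq2$ evaluations with $k\geqq Cn\log^3k$, Theorem 2 gives, with probability at least $9/10$,

$$|z|^2-|z^*|^2\leqq C\,\frac{n\mu^2\log^3k}{k^2},\qquad |z-z^*|\leqq C\,\frac{\mu\sqrt n\,\log^{3/2}k}{k}. \tag{5.2}$$

The corresponding orders for Gilbert's procedure are $\mu^2/k$ and $\mu/\sqrt k$, and both are attained on a triangle [10, Example 2].

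The power of $n$ in (5.2) cannot be lowered, whatever the storage. By [20, Theorem 3.2], for every randomized method making $k$ contact evaluations there is an instance of BP in dimension $256(k+1)+1$ on which, with probability at least $1/5$, the output is infeasible or has $\Gamma\geqq c\mu^2/(k+1)$. Here $c>0$ is absolute. This matches (5.2), up to logarithms, when $k$ is near $n$.

Whether $k^{-2}$ is the best rate available with linear storage and a constant polynomial in $n$ is not settled here. The constants in (3.1) were chosen for ease of proof, and no claim is made about numerical performance.

**6. Relation to the subgradient method.** A count of real numbers could conceal an unbounded amount of information. Because the particle moves on a lattice, its storage can also be bounded in bits. The model is that of [15] and [22]: the information carried from one evaluation to the next is counted, while the computation that processes a single answer, and fresh random numbers, are free.

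THEOREM 3. *Let $F$ be convex on the closed unit ball of $E^n$, with $|F(0)|\leqq1$. Suppose an evaluation at a point $y$ of the ball returns $F(y)$ and $G(y)$, where $G$ is a fixed subgradient selection with $|G|\leqq1$. Let $0<\epsilon\leqq1$ and $\ell=\log(2+n+1/\epsilon)$. There is a randomized procedure which uses $O(n\ell)$ bits and at most*

$$C\Big(\frac{\sqrt n}{\epsilon}\,\ell^{3/2}+n\,\ell^3\Big)$$

*evaluations, and which with probability at least $9/10$ returns a point $y$ of the ball with $F(y)\leqq\min F+\epsilon$.*

*Proof.* First $F$ is extended to $E^n$. Put $t(x)=\max\{1,|x|\}$ and $\beta(y)=F(y)-G(y)\cdot y+3$. Then $0\leqq\beta\leqq4$. Define $f$ by

$$5f(x)=\max_{|y|\leqq1}\big[G(y)\cdot x+\beta(y)\,t(x)\big]-3 .$$

Each bracket is convex and 5-Lipschitz in $x$. By the subgradient inequality the maximum is attained at $y=x/t(x)$, where

$$5f(x)=t(x)F(y)+3\big(t(x)-1\big)\geqq F(y).$$

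So $5f=F$ on the ball, and radial projection onto the ball does not increase $f$. One evaluation of $F$ gives $f(x)$ and a subgradient of norm at most one.

Start at $0$ and run stages with $\Delta=1,\ 3/4,\cdots$, ending with the first for which $5\Delta\leqq\epsilon$. Use $T=\lceil16/\sqrt\Delta\rceil$ and the least common admissible $S$. After each stage project $\bar x$ onto the ball and truncate its coordinates toward zero to multiples of $\theta^2$. This increases $f$ by at most $\theta^2\sqrt n\leqq0.01\Delta$. Every starting point is within distance $2$ of a minimizer, so Theorem 1 applies to the stages in turn. The number of evaluations and the probability of success follow from (3.4) as in §5.

Abandon the run if a collision produces a speed greater than $2$. By (iv) this does not happen on $\mathcal G$. The information carried between evaluations then consists of the position, the velocity, the running sum $\sum(J-j)x_j$, and a fixed number of counters. Each coordinate is an integer multiple of $\theta^2$ of size at most $S^C$. The search in Lemma 3 stores only integers, and the answer at an accepted index is used at once to form the new lattice velocity. Hence $O(n\log S)=O(n\ell)$ bits suffice. ∎

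For example, at $\epsilon=n^{-4}$ the number of evaluations with $\tilde O(n)$ bits falls from $O(n^8)$ to $\tilde O(n^{4.5})$. There is no conflict with the lower bound of [2]. Lemmas 1 and 3 both use the fact that the answers are subgradients of one fixed convex function, and a general separation oracle need not have this property.

**7. Extension to more general objective functions.** The general quadratic problem of [10, §7] is reduced there to BP by an affine map into a space whose dimension is the rank of the form. Theorem 2 applies with $n$ equal to that rank, the weights in (3.5) being attached to the original contact points. The same rate also holds beyond quadratics, provided a subproblem not involving $K$ can be solved.

THEOREM 4. *Let $K$, $z_0$ and $\mu$ be as in BP. Let $Q$ be convex on $E^n$ with $L$-Lipschitz gradient, and let $\nabla Q(z_0)$ be given. Suppose that $p\cdot x-Q(p)$ can be maximized exactly over the ball $B$ for any $x$. Let $0<\epsilon\leqq L\mu^2$. Then, with probability at least $9/10$, a point $z\in K$ with $Q(z)\leqq\min_KQ+\epsilon$ is found using*

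$$\tilde O\big(\sqrt{nL\mu^2/\epsilon}+n\big)$$

*contact evaluations, as many maximizations over $B$, and $O(n)$ further stored numbers.*

*Proof.* Scale so that $\mu=1/3$ and $L=1$. Replace $\frac12|p|^2$ by $Q(p)$ in (2.2), and let $p(x)$ be a fixed choice of maximizer. Let $z^*$ minimize $Q$ on $K$, and put

$$x^*=\nabla Q(z^*),\qquad Q_0(p)=Q(p)-Q(z^*)-x^*\cdot(p-z^*)\geqq0 .$$

Then $f(x^*)=-Q(z^*)$. Since $Q_0(p)\leqq\frac12|p-z^*|^2$, inequality (2.3) holds with $x^*$ in place of $z^*$. Identity (2.4) becomes

$$D(x)=Q_0(p(x))+x^*\cdot\big(s(-x)-z^*\big).$$

Start at $\nabla Q(z_0)$, which is within $1/3$ of $x^*$. The proof of Theorem 2 then gives, in place of (5.1),

$$Q_0(\bar p)+x^*\cdot(z-z^*)\leqq3\Delta,\qquad |\bar p-z|\leqq\tfrac13\sqrt\Delta .$$

Because $Q_0$ is nonnegative with 1-Lipschitz gradient, $|\nabla Q_0|^2\leqq2Q_0$. Hence $Q_0(z)\leqq2Q_0(\bar p)+|z-\bar p|^2$. As $x^*\cdot(z-z^*)\geqq0$, it follows that $Q(z)-Q(z^*)\leqq7\Delta\leqq\epsilon$. ∎

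**8. Application to a problem in optimal control.** Consider the system

$$\dot\xi=A(t)\xi+B(t)u(t),\qquad \xi(t)\in E^n,$$

on a fixed interval, with continuous coefficients and a given initial state. The controls are measurable with values in a compact convex set $U$. The terminal state is to be brought as close as possible to a target. If the target is taken as origin, this is BP with $K$ the reachable set.

A contact evaluation consists of integrating the adjoint equation backward, maximizing the Hamiltonian pointwise, and integrating the state equation forward [10, §8]. Let $u^{(j)}$ be the extremal control which produces $s(-x_j)$. Then

$$u=\sum_j\lambda_ju^{(j)}\Big/\sum_j\lambda_j$$

is admissible, and by linearity its terminal state is the point $z$ of (3.5). Only one running sum of controls has to be kept.

Given a bound $\mu$ on the diameter of the reachable set, the squared terminal error is therefore brought to within $\epsilon$ of its minimum, with the certificate (3.7), by an expected number $\tilde O(\sqrt{n\mu^2/\epsilon}+n)$ of pairs of integrations. Neither normality nor strict convexity is required, so singular problems are included.
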